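\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,booktabs}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{definition}{\bf Definition}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{remark}{\bf Remark}
\newtheorem{assumption}{\bf Assumption}
\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RK}{\mathcal{R}_K}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\med}{\operatorname{med}}

\begin{document}

\title{Rate-Optimal Federated Learning Over the Air: Handling Fading and Heavy-Tailed Noise With Layered Anchored Clipping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Over-the-air aggregation lets all clients of a federated learning system share one uplink, but it exposes the gradient to fading and to $\alpha$-stable interference. Clipping suppresses the interference and, because fading is skewed, also biases the gradient. We propose Layered Anchored Clipping (LAC), which cuts the clipped-off part into layers and averages each layer on its own time scale. Let the fading have a finite $p$-th moment, $1<p<3$, and let the local gradients be bounded and $\nu$-H\"older, $0\le\nu\le1$. For every $\alpha\in(0,2]$ and smooth non-convex objectives, LAC reduces the mean squared gradient norm in $K$ rounds to $\tilde O(K^{-2/\rho})$, where
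\[
\rho=\max\{4+(1-\nu)\kappa,\ 3+\kappa\},\qquad \kappa=\frac{2-\min\{\alpha,p\}}{p-1}.
\]
We prove that no server algorithm has a better worst-case exponent, already in polylogarithmic dimension. With smooth local losses and finite-variance fading, the optimal exponent is thus $1/2$ for $\alpha\ge1$ and $2/(5-\alpha)$ for $\alpha<1$. With smooth local losses and Rayleigh fading, LAC attains $O(K^{-1/2})$ for every $\alpha$. Median anchored clipping, in contrast, is polynomially slower in the worst case, even when optimally tuned.
\end{abstract}

\section{Introduction}

Federated learning (FL) \cite{mcmahan} trains a common model from gradients that clients compute on their own data. Uploading these gradients is expensive. Over-the-air (OTA) computation \cite{nazer} lowers the cost by letting the clients transmit at once, so that the channel itself forms the sum.

That sum is distorted in two ways. Each gradient is multiplied by a fading coefficient, whose law is typically skewed. The receiver also picks up interference, which is symmetric but heavy-tailed \cite{clavier} and is commonly modeled as $\alpha$-stable. Gradient descent over this channel was analyzed in \cite{yang} and adaptive optimizers in \cite{wang}, while \cite{zhao} applies variance reduction to FL with heavy-tailed communication noise.

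Our starting point is the median anchored clipping (MAC) of Li et al.\ \cite{li}. Their Theorem~1 bounds the mean squared gradient norm by $O(1/(\eta K)+\eta^2)$, for learning rate $\eta$ and a fixed clipping threshold. Its proof replaces the fading by its mean and the median by an average. We show that the bound fails in the exact model, which raises the question of what rate is possible there.

General results on heavy-tailed optimization do not settle this question. For noise with a finite moment of order $r\in(1,2]$, the optimal rate is $K^{-2(r-1)/(3r-2)}$ \cite{zhang}, which degenerates as $r\to1$. The faster methods of \cite{fradin} evaluate one noise sample at two points, which the channel does not allow. For symmetric noise, clipping attains $\tilde O(K^{-1/2})$ without any moments \cite{chen,armacki}. The symmetrization in \cite{armacki} extends this to skewed noise if its law is the same at every point and one exact gradient is known. Fading noise, however, is skewed and changes with the model. Nearly symmetric noise is treated in \cite{puchkin} for convex problems, and He \cite{he} obtains the non-convex rate $K^{-2\alpha/(3\alpha+2)}$ under a decay condition on the asymmetry.

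We introduce layered anchored clipping (LAC). It rests on the observation that the signal carried by very large received values is noisy but changes slowly, so it can be averaged for a long time. Our contributions are the following.
\begin{itemize}
\item We prove a convergence rate for LAC in the exact channel model, with no error floor. It covers every $\alpha\in(0,2]$ and fading of infinite variance. For smooth local losses it is $O(K^{-1/2})$ whenever $p+\min\{\alpha,p\}>3$.
\item We prove a lower bound with the same exponent for every server algorithm and all $(\alpha,p,\nu)$ considered. The optimal exponent has a phase transition at $\nu\kappa=1$.
\item We prove that MAC has an error floor at each fixed threshold. For $\alpha<2\le p$ and $\nu>0$, no tuning allowed in \cite{li} reaches the optimal exponent.
\end{itemize}

Several ingredients have precedents. Telescoping over levels comes from multilevel Monte Carlo \cite{giles}. Clipped residuals are buffered in \cite{uclip}, several momentum buffers are combined in \cite{lucas}, and we view momentum as a gradient tracker as in \cite{cutkosky}. The bias of clipping is known from \cite{chen,koloskova}. Our lower bound follows the hidden-chain and hidden-path approach of \cite{carmon,arjevani,bubeck}. For exact gradients, sharp bounds in fixed dimension were recently obtained in \cite{fixed1,fixed2}, the latter also with a recursive random instance. We need a different instance, whose expensive information lies in functions of a single coordinate, where independent interference can mask it.

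\section{System Model}

\subsection{Setting}
A server and $N$ clients seek a stationary point of
\[
f(\bs w)=\frac1N\sum_{n=1}^N f_n(\bs w),\qquad \bs w\in\mathbb R^d,
\]
where $f_n$ is the differentiable loss of client $n$. As in \cite{li}, the performance over $K$ rounds is measured by
\[
\RK=\frac1K\sum_{k=0}^{K-1}\E\|\nabla f(\bs w_k)\|^2 .
\]

\subsection{Federated Model Training Over the Air}
In round $k$ the server broadcasts $\bs w_k$, the clients transmit their gradients, and the server receives
\begin{equation}\label{channel}
\bs g_k=\frac1N\sum_{n=1}^N h_{n,k}\nabla f_n(\bs w_k)+\bs\xi_k .
\end{equation}
All coefficients $h_{n,k}$ and all entries of the vectors $\bs\xi_k$ are independent. Each entry of $\bs\xi_k$ is symmetric $\alpha$-stable, with characteristic function $e^{-|\tau t|^\alpha}$, where $\alpha\in(0,2]$ and $\tau>0$. The law of $h_{n,k}$ may depend on $n$ but not on $k$, and
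\begin{equation}\label{fading}
\E h_{n,k}=1,\qquad \E|h_{n,k}|^p\le M^p
\end{equation}
for some $p\in(1,3)$ and $M\ge1$. The model of \cite{li} is the case $p=2$.

\subsection{Biased Training Performance}
Put $a=\min\{\alpha,p\}$. Clipping the entries of $\bs g_k$ at level $C$ leaves a variance of order $C^{2-a}$. It also removes the contribution of large fading values, which causes a bias of order $C^{1-p}$. This bias can persist where $\nabla f=\bs0$, because the local gradients need not vanish there. A single threshold has to trade one error against the other, and our aim is to improve on that trade-off.

\section{Layered Anchored Clipping}

\subsection{Proposed Method}
\begin{definition}
\textit{Let $\clip_C(t)=\max\{-C,\min\{t,C\}\}$, applied entrywise to vectors. Let $\med(\bs g)$ be the median of the entries of $\bs g$, with the two middle entries averaged when $d$ is even.}
\end{definition}

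MAC \cite{li} moves along $\med(\bs g_k)\bs1+\clip_C(\bs g_k-\med(\bs g_k)\bs1)$. LAC uses thresholds $C_j=2^jC$ and averaging rates $\beta_j\in(0,1]$ for $j=0,\dots,J$, and computes its direction $\check{\bs g}_k$ in three steps.

\noindent\textit{1) Anchoring:} The anchor is taken from the previous direction:
\begin{equation}\label{anchor}
m_k=\clip_G(\med(\check{\bs g}_{k-1})),
\end{equation}
where $G$ bounds the local gradients.

\noindent\textit{2) Layering:} The received vector is clipped at every threshold, and the results are differenced. With $\bs y_{-1,k}=\bs0$,
\begin{equation}\label{layers}
\bs y_{j,k}=m_k\bs1+\clip_{C_j}(\bs g_k-m_k\bs1),\qquad \bs v_{j,k}=\bs y_{j,k}-\bs y_{j-1,k}.
\end{equation}

\noindent\textit{3) Recovery:} Each layer is averaged at its own rate, and the averages are added:
\begin{equation}\label{buffers}
\bs u_{j,k}=(1-\beta_j)\bs u_{j,k-1}+\beta_j\bs v_{j,k},\qquad \check{\bs g}_k=\sum_{j=0}^J\bs u_{j,k}.
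\end{equation}

Algorithm~\ref{alg} lists the procedure. The clients and the uplink are the same as for MAC. The server keeps $J+1=O(\log K)$ vectors.

\begin{algorithm}[t]
\caption{OTA FL with LAC}\label{alg}
Choose $\bs w_0$, and set $\check{\bs g}_{-1}=\bs u_{0,-1}=\dots=\bs u_{J,-1}=\bs0$\;
\For{$k=0,\dots,K-1$}{
Broadcast $\bs w_k$ and receive $\bs g_k$ as in \eqref{channel}\;
Compute $\check{\bs g}_k$ by \eqref{anchor}--\eqref{buffers}\;
$\bs w_{k+1}=\bs w_k-\eta\check{\bs g}_k$\;
}
\end{algorithm}

\subsection{Convergence Analysis}
The first three assumptions are those of \cite{li}, with smoothness taken in its usual two-sided sense.

\begin{assumption}\label{a1}
\textit{$f(\bs w_0)-\inf f\le\Delta<\infty$.}
\end{assumption}
\begin{assumption}\label{a2}
\textit{$\nabla f$ is $L$-Lipschitz.}
\end{assumption}
\begin{assumption}\label{a3}
\textit{$\|\nabla f_n(\bs w)\|\le G$ for all $n$ and $\bs w$.}
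\end{assumption}
\begin{assumption}\label{a4}
\textit{There is $\nu\in[0,1]$ such that, for all $n$ and $\bs w\ne\bs w'$,}
\[
\|\nabla f_n(\bs w)-\nabla f_n(\bs w')\|\le 2G^{1-\nu}(L\|\bs w-\bs w'\|)^\nu .
\]
\end{assumption}

For $\nu=0$, Assumption~\ref{a4} follows from Assumption~\ref{a3}, so the setting of \cite{li} is included. The case $\nu=1$ is the standard one of smooth local losses. We write
\[
\kappa=\frac{2-a}{p-1},\qquad \rho=\max\{4+(1-\nu)\kappa,\ 3+\kappa\}.
\]
The second term in the maximum is the larger one exactly when $\nu\kappa>1$. We first show that clipping is almost linear on average, whatever the tail index.

\begin{lemma}\label{lem1}
\textit{Let $\xi$ be an entry of the interference, let $C>0$, and put $q(C)=\mathbb P\{|\xi|>C\}$. Then
\[
\E\clip_C(x+\xi)=(1-q(C))x-R_C(x),
\]
where $R_C(0)=0$ and $|R_C'(x)|\le\min\{1,4x^2/C^2\}$ for all $x\in\mathbb R$.}
\end{lemma}
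\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

\begin{theorem}\label{thm1}
\textit{There is $c_0=c_0(\alpha,p)$ such that the following holds under Assumptions \ref{a1}--\ref{a4}. Take $C_\circ\ge c_0(\tau+M^{p/(p-1)}G)$, $\epsilon\in(0,1]$ and $0<\eta\le1/(8L)$. Set
\[
C=C_\circ\epsilon^{-\frac{1-\nu}{p-1}},\qquad J=\Big\lceil\frac{\nu}{p-1}\log_2\frac1\epsilon\Big\rceil,\qquad \beta_0=8\eta L,\qquad \beta_j=\beta_02^{-j(p-1)/\nu}\quad(1\le j\le J).
\]
Then Algorithm~\ref{alg} satisfies
\begin{equation}\label{main}
\RK\le\frac{3\Delta+G^2/L}{\eta K}+49\,\eta LdC_\circ^2S^2+\epsilon^2G^2,
\qquad
S=\epsilon^{-\frac{(1-\nu)\kappa}2}\sum_{j=0}^J\Big(\frac{2^{j(2-a)}\beta_j}{\beta_0}\Big)^{1/2}.
\end{equation}
In particular, for $K\ge2$, the choice $\epsilon=K^{-1/\rho}$ and $\eta=1/(8LS\sqrt{dK})$ gives
\begin{equation}\label{rate}
\RK\le c(\alpha,p,\nu)\,(L\Delta+C_\circ^2)\sqrt d\;K^{-2/\rho},
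\end{equation}
with an additional factor $\ln K$ if $\nu\kappa=1$.}
\end{theorem}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

\begin{remark}
\textit{For smooth local losses, the threshold $C$ does not grow with $K$, and the rate is $O(\sqrt{d/K})$ whenever $p+a>3$. With finite-variance fading this covers every $\alpha>1$. With Rayleigh fading, or any fading with a third moment, we may choose $p\in[2,3)$ with $p>3-\alpha$. The rate is then $O(\sqrt{d/K})$ for every $\alpha\in(0,2]$, even when the interference has no mean.}
\end{remark}

\begin{remark}
\textit{For $\nu=0$ there is one layer, and $\rho=4+\kappa$ is the usual balance of bias and variance. For $\nu>0$ and $\kappa>0$, the layers lower $\rho$ by $\min\{\nu\kappa,1\}$. The gain is due to the layers alone, since the proof also applies to the anchor $m_k=0$.}
\end{remark}

\section{Converse Results}

\subsection{Setup}
A \emph{server algorithm} starts at $\bs w_0=\bs0$ and chooses each $\bs w_k$ as an arbitrary measurable function of $\bs g_0,\dots,\bs g_{k-1}$ and an independent random seed. It may know the laws of the fading and the interference. A final output can be counted as one more query. We call an instance \emph{normalized} if \eqref{fading} and Assumptions \ref{a1}--\ref{a4} hold with $L=G=\Delta=\tau=1$ and $M=3$, and the fading is nonnegative.

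\subsection{Performance Limits}
\begin{theorem}\label{thm2}
\textit{Fix $\alpha\in(0,2]$, $p\in(1,3)$ and $\nu\in[0,1]$. There is $c>0$ such that, for all large $K$, there are $d=O(\ln^{3/2}K)$, $N=O(\ln K)$ and fading laws with the following property. For every server algorithm, some normalized instance with these laws satisfies
\[
\mathbb P\Big\{\min_{k<K}\|\nabla f(\bs w_k)\|^2\ge K^{-2/\rho}e^{-c\sqrt{\ln K}}\Big\}\ge\frac12 .
\]}
\end{theorem}
\begin{IEEEproof}
See Appendices D and E.
\end{IEEEproof}

In these dimensions, Theorems \ref{thm1} and \ref{thm2} show that the minimax value of $\RK$ is $K^{-2/\rho+o(1)}$. The next result shows that a sharper analysis of MAC could not have reached it when $\nu>0$.

\begin{theorem}\label{thm3}
\textit{Fix $\alpha\in(0,2)$, $p\in[2,3)$ and $d\ge3$. There is $c>0$ such that, for all $K\ge1$, $\eta\in(0,2]$ and $C>\sqrt2$, MAC satisfies
\[
\RK\ge c\max\{C^{-2(p-1)},\ K^{-2/(4+\kappa)}\}
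\]
on some instance that has three clients with identically distributed fading and is normalized for every $\nu\in[0,1]$.}
\end{theorem}
\begin{IEEEproof}
See Appendix F.
\end{IEEEproof}

\begin{remark}
\textit{These ranges of $\eta$ and $C$ are those of \cite[Theorem~1]{li}. For fixed $C$ and $\eta=K^{-1/3}$, that statement would give $\RK=O(K^{-2/3})$, whereas Theorem~\ref{thm3} gives a positive floor. It therefore does not hold for the exact channel \eqref{channel}.}
\end{remark}

Table~\ref{tab} compares the exponents. Its first two rows are the guarantees of \cite{zhang} (as $r\uparrow\alpha$) and \cite{he}, each under its own noise assumptions. Its last two rows are for finite-variance fading and smooth local losses.

\begin{table}[h]
\centering
\caption{Exponent of $1/K$ in the squared gradient norm (larger is faster)}\label{tab}
\begin{tabular}{lcccc}
\toprule
 & Exponent & $\alpha=0.5$ & $\alpha=1.1$ & $\alpha=1.5$\\
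\midrule
Bounded moments \cite{zhang} & $2(\alpha-1)/(3\alpha-2)$ & none & 0.154 & 0.400\\
Nearly symmetric noise \cite{he} & $2\alpha/(3\alpha+2)$ & 0.286 & 0.415 & 0.462\\
MAC, at best (Theorem \ref{thm3}) & $2/(6-\alpha)$ & 0.364 & 0.408 & 0.444\\
LAC, optimal (Theorems \ref{thm1} and \ref{thm2}) & $\min\{1/2,\,2/(5-\alpha)\}$ & 0.444 & 0.500 & 0.500\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
We determined the optimal convergence exponent of non-convex OTA FL as a function of the interference tail, the fading tail and the regularity of the local losses. LAC attains it by changing only the server. The results have three limitations. The upper and lower bounds differ by a factor $e^{O(\sqrt{\ln K})}$. Theorem~\ref{thm2} uses slowly growing $d$ and $N$, and fading laws that differ across clients, so a particular channel may allow faster rates. Finally, we have not optimized the constants or tested LAC experimentally.

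\section{Appendix}
Appendix A collects the tools. Appendices B and C prove Lemma~\ref{lem1} and Theorem~\ref{thm1}. Appendix D builds a hard function, which Appendix E uses to prove Theorem~\ref{thm2}. Appendix F proves Theorem~\ref{thm3}. Auxiliary symbols are local to the proof of each theorem. The letter $c$ denotes positive constants that may change from line to line.

\subsection{Prerequisites}
We use two classical facts \cite{st,nolan}. First, every symmetric $\alpha$-stable law is a scale mixture of centered Gaussian laws. Second, for $\alpha<2$ and $\tau=1$, its density $\pi$ satisfies
\begin{equation}\label{density}
c_\alpha^{-1}(1+|t|)^{-1-\alpha}\le\pi(t)\le c_\alpha(1+|t|)^{-1-\alpha}.
\end{equation}
Integrating \eqref{density}, or using the variance if $\alpha=2$, gives for all $\tau,C>0$
\begin{equation}\label{trunc}
C^2q(C)\le\E\min\{\xi^2,C^2\}\le c_\alpha'\tau^\alpha C^{2-\alpha}.
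\end{equation}

We also use the chain rule for the Kullback--Leibler divergence, the bound $\mathrm{KL}\le\chi^2$, and the data processing inequality for both divergences. Applied to an event $\mathcal E$, data processing gives
\begin{equation}\label{fano}
\mathbb P(\mathcal E)\ln\frac1{\mathbb Q(\mathcal E)}\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\ln2 .
\end{equation}

For a sequence $\bs z=(\bs z_k)_{0\le k<K}$ of random vectors, define the norm $\|\bs z\|_K=(\frac1K\sum_k\E\|\bs z_k\|^2)^{1/2}$. Put $U=\|\check{\bs g}\|_K$, which is finite because all layers are bounded.

\begin{lemma}\label{lem2}
\textit{Let $\beta\in(0,1]$ and $(\mathcal A\bs z)_k=\sum_{t=0}^k\beta(1-\beta)^t\bs z_{k-t}$.
\begin{itemize}
\item[(a)] $\|\mathcal A\bs z\|_K\le\|\bs z\|_K$.
\item[(b)] If the $\bs z_k$ are martingale differences with $\E\|\bs z_k\|^2\le V$, then $\|\mathcal A\bs z\|_K\le\sqrt{\beta V}$.
\item[(c)] Let $\bs z_k=\psi(\bs w_k)$, where $\|\psi\|\le B_0$ and $\|\psi(\bs w)-\psi(\bs w')\|\le B_1\|\bs w-\bs w'\|^\gamma$ for some $\gamma\in(0,1]$. Then $\|\bs z-\mathcal A\bs z\|_K\le B_0(\beta K)^{-\gamma/2}+B_1(\eta U/\beta)^\gamma$.
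\end{itemize}}
\end{lemma}
\begin{IEEEproof}
Delaying a sequence and padding it with zeros does not increase its norm, so (a) follows from the triangle inequality. For (b), orthogonality gives $\E\|(\mathcal A\bs z)_k\|^2\le\beta^2V\sum_t(1-\beta)^{2t}\le\beta V$. For (c), write
\[
\bs z_k-(\mathcal A\bs z)_k=(1-\beta)^{k+1}\bs z_k+\sum_{t=0}^k\beta(1-\beta)^t(\bs z_k-\bs z_{k-t}).
\]
The first term has norm at most $B_0\min\{1,(\beta K)^{-1/2}\}\le B_0(\beta K)^{-\gamma/2}$. For fixed $t$, the sequence $\bs w_k-\bs w_{k-t}$, set to zero for $k<t$, has norm at most $t\eta U$. By Jensen's inequality, the corresponding sequence $\bs z_k-\bs z_{k-t}$ has norm at most $B_1(t\eta U)^\gamma$. Jensen's inequality also gives $\sum_{t\ge0}\beta(1-\beta)^tt^\gamma\le\beta^{-\gamma}$.
\end{IEEEproof}

\subsection{Proof of Lemma 1}
Symmetry gives $R_C(0)=0$. Let $Q(x)=\mathbb P\{|x+\xi|>C\}$. The derivative of $\E\clip_C(x+\xi)$ is $1-Q(x)$, so $R_C'(x)=Q(x)-Q(0)\in[-1,1]$. This proves the claim for $|x|\ge C/2$.

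Let $\varphi$ be the standard normal density. The density of $\xi$ is $\pi(t)=\E[\varsigma^{-1}\varphi(t/\varsigma)]$ for a random scale $\varsigma>0$. Hence, for $t\neq0$,
\[
|\pi'(t)|\le t^{-2}\sup_{z>0}z^3\varphi(z)\le\frac1{2t^2}.
\]
The function $Q$ is even, and $|Q''(x)|=|\pi'(C-x)+\pi'(C+x)|\le4/C^2$ for $|x|\le C/2$. On this interval, Taylor's theorem gives $|Q(x)-Q(0)|\le2x^2/C^2$. \hfill$\square$

\subsection{Proof of Theorem 1}
Write $\theta=p-1\in(0,2)$ and $\nabla_k=\nabla f(\bs w_k)$. Let $\E_k$ denote expectation given the rounds before $k$. For a generic round, put
\[
\bs X(\bs w)=\frac1N\sum_nh_n\nabla f_n(\bs w),\qquad H=1+\frac1N\sum_n|h_n|.
\]
Then $\E H^p\le(2M)^p$, and all entries of $\bs X(\bs w)$ and $\bs X(\bs w)-m_k\bs1$ lie in $[-HG,HG]$. Define
\[
q_j=q(C_j),\qquad \ell_j=\E\big[H\min\{1,(2GH/C_j)^2\}\big].
\]
For $y>0$, splitting the sum at $2^j=y$ gives $\sum_{j\ge0}2^{\theta j}\min\{1,y^24^{-j}\}\le c_py^\theta$. Thus $\sum_j2^{\theta j}\ell_j\le c_p(2G/C)^\theta(2M)^p$. By this bound and \eqref{trunc}, a large enough $c_0\ge1$ ensures
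\begin{equation}\label{small}
\sum_{j\ge0}2^{\theta j}\ell_j\le\frac{\epsilon^{1-\nu}}{200},\qquad \sum_{j\ge0}q_j\le\frac1{200}.
\end{equation}

\textit{1) Means of the layers:}
Let $\bs r_j(\bs w)=\E R_{C_j}(\bs X(\bs w))$, with $R_{C_j}$ applied entrywise. Lemma~\ref{lem1} and Assumptions \ref{a3} and \ref{a4} give
\begin{equation}\label{rj}
\|\bs r_j(\bs w)\|\le\ell_jG,\qquad \|\bs r_j(\bs w)-\bs r_j(\bs w')\|\le2\ell_jG^{1-\nu}(L\|\bs w-\bs w'\|)^\nu .
\end{equation}
The anchor $m_k$ is determined by the past. Averaging over the interference and then over the fading gives $\E_k\bs y_{j,k}=\nabla_k-\bs r_j(\bs w_k)-\bs s_{j,k}$, where
\[
\bs s_{j,k}=q_j(\nabla_k-m_k\bs1)+\E_k\big[R_{C_j}(\bs X(\bs w_k)-m_k\bs1)-R_{C_j}(\bs X(\bs w_k))\big].
\]
Each entry of the last expectation is at most $\ell_j|m_k|$ in magnitude. At least half of the entries of $\check{\bs g}_{k-1}$ have magnitude at least $|m_k|$, so $\sqrt d\,|m_k|\le\sqrt2\|\check{\bs g}_{k-1}\|$. Therefore
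\begin{equation}\label{sj}
\|\bs s_j\|_K\le q_j\sqrt{\RK}+\sqrt2(q_j+\ell_j)U .
\end{equation}

\textit{2) Variances of the layers:}
Let $\bs\zeta_{j,k}=\bs v_{j,k}-\E_k\bs v_{j,k}$. The $i$-th entry of $\bs v_{j,k}$, after subtracting $m_k$ if $j=0$, has magnitude at most $\min\{|\xi_{k,i}|+HG,C_j\}$. We use \eqref{trunc}, the inequality $\min\{t^2,C_j^2\}\le|t|^aC_j^{2-a}$, and $C_j\ge\tau$. For large enough $c_0$ they give
\begin{equation}\label{var}
\E\|\bs\zeta_{j,k}\|^2\le2d\big(c_\alpha'\tau^a+(2MG)^a\big)C_j^{2-a}\le dC_\circ^aC_j^{2-a}=dC_\circ^2\epsilon^{-(1-\nu)\kappa}2^{j(2-a)}.
\end{equation}

\textit{3) Tracking error:}
Let $\mathcal A_j$ be the operator of Lemma~\ref{lem2} with rate $\beta_j$, and let $\bs r_j$ also denote the sequence $\bs r_j(\bs w_k)$. Since $\check{\bs g}=\sum_j\mathcal A_j\bs v_j$, summation by parts gives
\begin{equation}\label{decomp}
\check{\bs g}-\nabla=(\mathcal A_0\nabla-\nabla)-\sum_{j<J}(\mathcal A_j-\mathcal A_{j+1})(\bs r_j+\bs s_j)-\mathcal A_J(\bs r_J+\bs s_J)+\sum_{j\le J}\mathcal A_j\bs\zeta_j .
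\end{equation}
Put $\Theta=G/\sqrt{\beta_0K}+U/8$. Lemma~\ref{lem2}(c) with $\gamma=1$ gives $\|\mathcal A_0\nabla-\nabla\|_K\le\Theta$.

If $J\ge1$, then $\nu>0$ and $(\beta_0/\beta_i)^\nu=2^{\theta i}$. Lemma~\ref{lem2}(c) and \eqref{rj} give $\|\bs r_j-\mathcal A_i\bs r_j\|_K\le3\cdot2^{\theta i}\ell_jG^{1-\nu}\Theta^\nu$. We apply this with $i=j$ and $i=j+1$, and use $1+2^\theta\le5$ and \eqref{small}:
\[
\sum_{j<J}\|(\mathcal A_j-\mathcal A_{j+1})\bs r_j\|_K\le\frac{15}{200}(\epsilon G)^{1-\nu}\Theta^\nu\le0.075(\epsilon G+\Theta).
\]

Since $2^{-\theta J}\le\epsilon^\nu$, we have $\|\mathcal A_J\bs r_J\|_K\le\ell_JG\le\epsilon G/200$. By Lemma~\ref{lem2}(a), \eqref{small} and \eqref{sj}, the terms of \eqref{decomp} containing $\bs s_j$ contribute at most $2\sum_j\|\bs s_j\|_K\le0.01\sqrt{\RK}+0.03U$. By Lemma~\ref{lem2}(b) and \eqref{var}, the last sum contributes at most $\sqrt{\beta_0d}\,C_\circ S$. Altogether,
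\begin{equation}\label{track}
\|\check{\bs g}-\nabla\|_K\le0.01\sqrt{\RK}+\frac U4+Z,\qquad Z=\frac{1.075\,G}{\sqrt{\beta_0K}}+\sqrt{\beta_0d}\,C_\circ S+0.08\,\epsilon G .
\end{equation}

\textit{4) Descent:}
By Assumption~\ref{a2},
\[
f(\bs w_{k+1})\le f(\bs w_k)-\frac\eta2\|\nabla_k\|^2-\frac\eta2(1-\eta L)\|\check{\bs g}_k\|^2+\frac\eta2\|\check{\bs g}_k-\nabla_k\|^2 .
\]
Summing over $k$, taking expectations and using \eqref{track}, we get
\[
\RK+\frac78U^2\le\frac{2\Delta}{\eta K}+0.0004\,\RK+\frac{U^2}4+2Z^2 .
\]
Since $2Z^2\le0.87G^2/(\eta LK)+48\eta LdC_\circ^2S^2+0.04\epsilon^2G^2$, this proves \eqref{main}.

It remains to bound $S$. For $\nu=0$ we have $S^2=\epsilon^{-\kappa}$. For $\nu>0$, the sum in $S$ is geometric with ratio $2^{\theta(\kappa-1/\nu)/2}$, and $2^{\theta J}\le4\epsilon^{-\nu}$. Hence $S^2\le c\epsilon^{-(1-\nu)\kappa}$ if $\nu\kappa<1$, and $S^2\le c\epsilon^{1-\kappa}$ if $\nu\kappa>1$. In all these cases $S^2\le c\epsilon^{4-\rho}$. If $\nu\kappa=1$, then $S^2=(J+1)^2\epsilon^{4-\rho}$. The stated $\eta$ is admissible because $S\ge1$. It turns \eqref{main} into $\RK\le c(L\Delta+C_\circ^2)(S\sqrt{d/K}+\epsilon^2)$, and $K=\epsilon^{-\rho}$ gives \eqref{rate}. \hfill$\square$

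\subsection{A Hard Function}
We build the function on a tree. Each node has a secret key. The key of an inner node lies at the end of a hidden valley, and the valley passes through one lock for each child, which opens only at that child's key. The keys of the leaves are stored in the slopes of one-variable functions.

\textit{1) Building blocks:}
Fix integers $b,I\ge1$ and $m\ge\max\{2,b^2\}$, and put $\Omega=200m$ and $T=m^I$. Let $\sigma(t)=3t^2-2t^3$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. Then $0\le\sigma'\le3/2$, and $\sigma'\ge1$ wherever $\sigma\in[1/4,3/4]$. For $\bs u\in\mathbb R^b$ and $s\in\mathbb R$, define
\begin{align*}
\gamma(\bs u)&=\sigma(2-4\|\bs u\|), & \mathcal H(\bs u)&=\sum_{i=1}^b\int_0^{u_i}\clip_2(t)\,dt,\\
A(s)&=\int_0^s(2\sigma(t)-1)\,dt, & D(s)&=2\int_0^s\big(\sigma(t)-\sigma(t-6m-2)\big)\,dt .
\end{align*}
The bump $\gamma$ equals $1$ for $\|\bs u\|\le1/4$ and $0$ for $\|\bs u\|\ge1/2$. Its gradient is a nonpositive multiple of $\bs u$, of norm at most $6$. Also $A\ge-1$, $0\le D\le16m$, and $D\ge1$ on $[1,\infty)$.

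\textit{2) Construction:}
Take the complete $m$-ary tree with its root at level $I$ and its leaves at level $0$. Number the leaves $1,\dots,T$ from left to right. Level $0$ has a variable $\bs z_0\in\mathbb R^b$. Each level $l\ge1$ has variables $(s_l,\bs x_l,\bs z_l)\in\mathbb R\times\mathbb R^b\times\mathbb R^b$, shared by all its nodes. The dimension is $d=b+I(2b+1)$.

A leaf $v$ has a sign vector $\bs\theta_v\in\{\pm1\}^b$ and the key $\bs z_v^\star=6v\bs1+\bs\theta_v$. Define
\[
\phi_i(t)=\int_0^t\sum_{v=1}^T(\bs\theta_v)_i\,\sigma(3-|r-6v|)\,dr,\qquad F_v=\mathcal H(\bs z_0-6v\bs1)-\sum_{i=1}^b\phi_i(z_{0,i}).
\]
Then $|\phi_i|\le6T$ and $|\phi_i'|\le1$. Moreover, $\phi_i'$ is $\frac32$-Lipschitz and equals $(\bs\theta_v)_i$ on $[6v-2,6v+2]$.

A node $v$ at level $l\ge1$, with children $v_1,\dots,v_m$, has sign vectors $\bs\theta_{v,1},\dots,\bs\theta_{v,m}\in\{\pm1\}^b$ and the key $\bs z_v^\star=\bs\theta_{v,m}$. Put $\bs\theta_{v,0}=\bs0$ and $(s,\bs x)=(s_l,\bs x_l)$. Define the path $\bs\vartheta_v$, the valley $\Gamma_v$, the locks $\Lambda_v$ and the exit $E_v$ by
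\begin{align*}
\bs\vartheta_v(s)&=\sum_{j=1}^m\sigma(s-6j)(\bs\theta_{v,j}-\bs\theta_{v,j-1}), & \Gamma_v&=\gamma(\bs x-\bs\vartheta_v(s)),\\
\Lambda_v&=1-\sum_{j=1}^m\sigma(2-|s-6j|)\big(1-\gamma(\bs z_{l-1}-\bs z_{v_j}^\star)\big), & E_v&=\sigma(s-1)\,\gamma\big(\tfrac12(\bs x-\bs z_v^\star)\big).
\end{align*}
The functions $\Gamma_v,\Lambda_v,E_v$ are $C^1$ with values in $[0,1]$, so their gradients vanish wherever they equal $0$ or $1$. Set
\begin{align}
W_v&=\Omega^l\big[A(s)-D(s)\Gamma_v\Lambda_v\big]+\Omega^{l-1}\big[\mathcal H(\bs x)+\mathcal H(\bs z_l-E_v\bs z_v^\star)\big],\notag\\
F_v&=W_v+F_{v_1}+\sum_{j=1}^{m-1}\sigma(s-6j-2)(F_{v_{j+1}}-F_{v_j}).\label{rec}
\end{align}
Thus $F_v-W_v$ is a convex combination of at most two consecutive functions $F_{v_j}$. It equals $F_{v_j}$ when $|s-6j|<2$.

Let $F$ be the function of the root. Let $\hat F$ be the same function written in stretched variables, which at level $l$ are $\Omega^{l/2}$ times the original ones. We say that a point \emph{finds} a node $v$ of level $l$ if, in the original variables, $\|\bs z_l-\bs z_v^\star\|<1/2$.

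\begin{lemma}\label{lem3}
\textit{Suppose $d\le\Omega$. The following hold for all sign vectors, with an absolute constant $c$.
\begin{itemize}
\item[(a)] $\hat F(\bs0)-\inf\hat F\le\Omega^{I+1}$, $\|\nabla\hat F\|\le c\Omega^{I/2+4}$, and $\nabla\hat F$ is $c\Omega^4$-Lipschitz.
\item[(b)] Every point with $\|\nabla\hat F\|<\Omega^{-2}$ finds the root.
\end{itemize}}
\end{lemma}
\begin{IEEEproof}
Unrolling \eqref{rec} writes $F_v$ as a convex combination over the paths from $v$ to a leaf. A path contributes its leaf function plus the terms $W$ along it. The weights depend only on $s_1,\dots,s_l$ and are the same for all nodes of level $l$.

Let $v,v'$ be consecutive siblings at level $l$. Corresponding leaves have indices $m^l$ apart, so their functions differ by at most $12bm^l$. Any two terms $W$ of level $l'$ differ by at most $16m\Omega^{l'}+4b\Omega^{l'-1}\le17m\Omega^{l'}$. Summing over $1\le l'\le l$ gives
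\begin{equation}\label{sib}
|F_v-F_{v'}|\le12bm^l+18m\Omega^l\le30m\Omega^l .
\end{equation}

(a) We have $F(\bs0)=\mathcal H(-6\cdot\bs1)\le12b$, and the unrolled form gives $F\ge-6bT-18m\Omega^I$. This proves the first bound.

The gradient of $F$ is locally Lipschitz, so it suffices to bound second derivatives almost everywhere. A leaf function has bounded first and second partial derivatives. A term $W_v$ of level $l$ involves only levels $l$ and $l-1$, and its first and second partial derivatives are at most $cmb\,\Omega^l\le c\Omega^{l+2}$.

Consider a first derivative in a variable of level $l$. For a node of level $l$, it is at most $c\Omega^{l+2}$ by these bounds and \eqref{sib}. At level $l+1$ we take a convex combination and add at most $c\Omega^{l+3}$. At higher levels we only take convex combinations. So this derivative is at most $c\Omega^{l+3}$ for every node.

Now consider a second derivative in variables of levels $l\le l'$. For an inner node of level $l'$, the term $W$ contributes only if $l\ge l'-1$. The other terms of \eqref{rec} contribute only through $s_{l'}$. They give either $\sigma'$ times a difference of two first derivatives in the level-$l$ variable, or, if $l=l'$, $\sigma''$ times a difference bounded by \eqref{sib}. At level $l'+1$ we take a convex combination, and $W$ contributes only if $l=l'$. At higher levels we only take convex combinations. So this derivative is also at most $c\Omega^{l+3}$.

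Stretching divides these two derivatives by $\Omega^{l/2}$ and by $\Omega^{(l+l')/2}\ge\Omega^l$, respectively. Since $d\le\Omega$, part (a) follows.

(b) We prove the following claim by induction on the level $l$ of $v$. \emph{Let $\omega\ge0$, and let $\bs e$ be $\nabla F_v$ with $\omega(\bs z_l-\bs z_v^\star)$ added to its $\bs z_l$ part. If the level-$l'$ part of $\bs e$ has norm less than $\Omega^{l'-1}/4$ for each $l'\le l$, then $\|\bs z_l-\bs z_v^\star\|<1/4$.} Part (b) is the case of the root with $\omega=0$, because $\Omega^{l'/2-2}\le\Omega^{l'-1}/4$.

Let $v$ be a leaf and put $\bs u=\bs z_0-6v\bs1$. Then $e_i=\omega(u_i-(\bs\theta_v)_i)+\clip_2(u_i)-\phi_i'(z_{0,i})$. If $|u_i|>2$, then $|e_i|\ge1$, which is excluded. Hence $\bs e=(1+\omega)(\bs u-\bs\theta_v)$, and the claim follows.

Let $l\ge1$. We first show that $\Lambda_v=1$ at the given point. This is clear unless $|s-6j|<2$ for some $j$. In that case, the part of $\bs e$ below level $l$ is $\nabla F_{v_j}$ plus the contribution of $\Lambda_v$, which is a nonnegative multiple of $\bs z_{l-1}-\bs z_{v_j}^\star$. The induction hypothesis gives $\|\bs z_{l-1}-\bs z_{v_j}^\star\|<1/4$. So in all cases $\Lambda_v=1$ and $\nabla\Lambda_v=\bs0$.

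Put $\bs n=\Omega D(s)\nabla\gamma(\bs x-\bs\vartheta_v(s))$ and $t=\langle\nabla\mathcal H(\bs z_l-E_v\bs z_v^\star),\bs z_v^\star\rangle$, so that $|t|\le2b$. Then
\begin{align}
\Omega^{1-l}\nabla_{\bs x}F_v&=-\bs n+\clip_2(\bs x)-t\nabla_{\bs x}E_v,\label{gx}\\
\Omega^{1-l}\partial_sF_v&=\Omega(A'-D'\Gamma_v)+\langle\bs n,\bs\vartheta_v'\rangle-t\,\partial_sE_v+\Omega^{1-l}\partial_s(F_v-W_v).\label{gs}
\end{align}
Both left sides have norm less than $1/4$. Since $\|\nabla_{\bs x}E_v\|\le3$, \eqref{gx} gives $\|\bs n\|\le9b$. We also have $\|\bs\vartheta_v'\|\le3\sqrt b$ and $|\partial_sE_v|\le3/2$. With \eqref{sib} and $m\ge b^2$, the last three terms of \eqref{gs} are at most $27m$, $3m$ and $45m$ in magnitude. Hence
\begin{equation}\label{balance}
|A'(s)-D'(s)\Gamma_v|\le1/2 .
\end{equation}

Suppose $s\le1$. Then $\bs\vartheta_v(s)=\bs0$ and $\nabla_{\bs x}E_v=\bs0$, and $-\bs n$ is a nonnegative multiple of $\bs x$. So \eqref{gx} forces $\|\bs x\|<1/4$ and $\Gamma_v=1$. But then $A'-D'\Gamma_v=-1$, contradicting \eqref{balance}.

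Suppose $1<s\le6m+2$. Then \eqref{balance} reads $|1-2\Gamma_v|\le1/2$. So $\Gamma_v\in[1/4,3/4]$, which gives $\|\bs n\|\ge4\Omega>9b$, again a contradiction.

Therefore $s>6m+2$. Here $A'=1$ and $\bs\vartheta_v(s)=\bs z_v^\star$. By \eqref{balance} we have $\Gamma_v>0$, so $\|\bs x-\bs z_v^\star\|<1/2$ and $E_v=1$. The $\bs z_l$ part of $\bs e$ is then $\omega(\bs z_l-\bs z_v^\star)+\Omega^{l-1}\clip_2(\bs z_l-\bs z_v^\star)$. The two summands have the same signs entrywise, so $\|\bs z_l-\bs z_v^\star\|<1/4$.
\end{IEEEproof}

\subsection{Proof of Theorem 2}
Constants here depend only on $\alpha$, $p$ and $\nu$, and $K$ is large.

\textit{1) Parameters:}
Let $b=\lceil3\log_2K\rceil$, $N=b+1$ and $m=\lceil e^{\sqrt{\ln K}}\rceil$. For $T=m^I$, define
\[
\ell=\begin{cases}1,&\nu\kappa>1,\\ T^{-1/2},&\nu\kappa\le1,\end{cases}\qquad \varepsilon=\frac1{\ell T}.
\]
In both cases $\varepsilon\le\ell\le1$ and
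\begin{equation}\label{ident}
\varepsilon^{2+\kappa}\ell^{-\nu\kappa}=T\varepsilon^\rho .
\end{equation}
Let $I$ be the least positive integer with $\varepsilon^\rho\le1/(mK)$. Minimality gives $\varepsilon\ge K^{-1/\rho}m^{-2}$. Since $\rho\ge4$, we get $T\le\varepsilon^{-2}\le K$ and $I\le\sqrt{\ln K}$. Thus $d=O(\ln^{3/2}K)$, $m\ge b^2$, and $d,N\le\Omega$. Define
\[
\delta=\frac1{\ell\,\Omega^{I+6}},\qquad f(\bs w)=\delta\ell\,\hat F(\bs w/\ell).
\]
We say that a query $\bs w$ finds a node if $\bs w/\ell$ does. Since $\ell^2\ge\Omega^{-I}$, Lemma~\ref{lem3}(a) gives $f(\bs0)-\inf f\le1$, and shows that the norm and the Lipschitz constant of $N\nabla f$ are at most $c/\Omega\le1/2$. By Lemma~\ref{lem3}(b), a query that does not find the root has
\[
\|\nabla f(\bs w)\|\ge\delta\Omega^{-2}=\varepsilon\,200^{-I}\Omega^{-8}\ge K^{-1/\rho}e^{-c\sqrt{\ln K}} .
\]
Draw all sign vectors independently and uniformly. We will show that the root is found with probability at most $1/2$. The same then holds for some fixed choice of signs, which proves the theorem.

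\textit{2) Clients and fading:}
Choose $\mu,\lambda>0$ with $\mu\lambda=N^2\delta$, taking $\lambda=\ell^\nu/2$ if $a<2$ and $\mu=1/2$ if $a=2$. Since $N^2\delta\le\varepsilon\Omega^{-4}$, in both cases
\begin{equation}\label{mulam}
\lambda\le\ell^\nu/2,\qquad \mu\le1/2,\qquad (\mu\lambda)^2\mu^\kappa\le\varepsilon^{2+\kappa}\ell^{-\nu\kappa}.
\end{equation}
Let $y_1,\dots,y_b$ be the level-$0$ coordinates of $\bs w$, with unit vectors $\bs e_1,\dots,\bs e_b$. Set
\[
f_i(\bs w)=\frac{y_i-\lambda\ell\,\phi_i(y_i/\ell)}N\quad(i\le b),\qquad f_N=Nf-\sum_{i\le b}f_i .
\]
These losses average to $f$. For $i\le b$, the gradient of $f_i$ is a multiple of $\bs e_i$ of norm at most $3/(2N)$. Over a distance $r$, it changes by at most $(2\lambda/N)\min\{1,r/\ell\}\le r^\nu/N$. Hence $\sum_{i\le b}\nabla f_i$ has norm at most $1/2$ and changes by at most $r^\nu$. The same is true of $N\nabla f$. So Assumptions \ref{a1}--\ref{a4} hold with $L=G=\Delta=1$.

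Put $B=\mu^{-1/(p-1)}$ and $q=B^{-p}\le1/2$. Let $\zeta_i$ be $0$ with probability $1-q$, and exponential with mean $B$ otherwise. Take $h_i=1-\mu+\zeta_i$ for $i\le b$, and $h_N=1$. Since $\E\zeta_i=\mu$ and $(\E\zeta_i^p)^{1/p}\le6^{1/3}<2$, the instance is normalized.

Let $V$ be $\hat F$ with the term $-\sum_i\phi_i(z_{0,i})$ removed. This term is common to all leaves, so it has total weight one. The signs of a leaf $v$ enter $V$ only through the bump $\gamma(\bs z_0-\bs z_v^\star)$. Because $\mu\lambda=N^2\delta$, the vector received at a query $\bs w$ is
\begin{equation}\label{obs}
\bs g=\delta\nabla V(\bs w/\ell)+\frac1{N^2}\sum_{i\le b}\Big[\zeta_i\big(1-\lambda\phi_i'(y_i/\ell)\big)-\mu\Big]\bs e_i+\bs\xi .
\end{equation}
Let $\mathbb P$ be the joint law of the signs, the seed and the received vectors. Let $\mathcal E$ be the event that every leaf is found by one of $\bs w_0,\dots,\bs w_{K-1}$.

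\textit{3) Finding the root requires finding all leaves:}
For an inner node $v$ of level $l$ and $j\le m$, let $\mathcal B_{v,j}$ be the event that $v$ is found but $v_j$ is not. Fix all randomness except $\bs\theta_{v,j},\dots,\bs\theta_{v,m}$. These vectors enter \eqref{obs} only through the values and gradients of three expressions: $\Gamma_v\Lambda_v$ on $\{s_l\ge6j\}$, the vector $E_v\bs z_v^\star$, and the bump $\gamma(\bs z_l-\bs z_v^\star)$ in the parent's lock. Consider a modified run in which these values and gradients are replaced by zero. Its queries do not depend on $\bs\theta_{v,j},\dots,\bs\theta_{v,m}$.

If a query does not find $v_j$ and has $6j\le s_l\le6j+1$, then $\Lambda_v=0$. So at a query that does not find $v_j$, the true and modified responses agree unless one of the following holds:
\begin{itemize}
\item $s_l>6j+1$ and $\|\bs x_l-\bs\vartheta_v(s_l)\|<1/2$;
\item $\|\bs x_l-\bs z_v^\star\|<1$;
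\item $\|\bs z_l-\bs z_v^\star\|<1/2$.
\end{itemize}
For a fixed query, each condition has probability at most $2^{-b}$. For the last two, this holds because distinct sign vectors are at distance at least $2$. For the first, $\bs\vartheta_v(s_l)$ is a convex combination of at most two of the unfixed vectors. Given the one of smaller weight, distinct values of the other yield points at distance at least $1$.

On $\mathcal B_{v,j}$, the true run has a query satisfying one of the three conditions, and the two runs make the same queries up to and including the first such query. Hence $\mathbb P(\mathcal B_{v,j})\le3K2^{-b}$. There are at most $2T$ pairs $(v,j)$. If the root is found and no $\mathcal B_{v,j}$ occurs, then every node is found. Therefore
\begin{equation}\label{root}
\mathbb P\{\text{the root is found}\}\le\mathbb P(\mathcal E)+6TK2^{-b}\le\mathbb P(\mathcal E)+6/K .
\end{equation}

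\textit{4) Without the slopes, the leaves must be guessed:}
Let $\mathbb Q$ be the law obtained by deleting the term $\lambda\phi_i'$ from \eqref{obs}. Under $\mathbb Q$, fix all randomness except the signs of the leaves. A query that finds a leaf determines that leaf's signs by rounding. At any other query, the leaf's bump and its gradient vanish. So, given the first time at which each leaf is found, we can replay the run round by round and recover all the signs. At most $K^T$ of the $2^{bT}$ sign choices therefore lead to $\mathcal E$, and
\begin{equation}\label{guess}
\mathbb Q(\mathcal E)\le(K2^{-b})^T\le2^{-bT/2}.
\end{equation}

\textit{5) The interference masks the slopes:}
Let $\pi_r$ be the density of $\xi$ plus an independent exponential variable of mean $r$. Given the signs, the seed and the past, the entries of $\bs g_k$ are independent under both laws. Only the $b$ entries of level $0$ have different laws. Up to a common shift, such an entry has density $(1-q)\pi+q\pi_{r(1+u)}$ under $\mathbb P$ and $(1-q)\pi+q\pi_r$ under $\mathbb Q$, where $r=B/N^2$ and $|u|\le\lambda\le1/2$. We claim that
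\begin{equation}\label{mask}
(1-q)\pi+q\pi_r\ge cB^{-a}\pi_r .
\end{equation}
This is clear if $a=p$. It is also clear if $a=2$, since $B$ is then a constant. Otherwise $a=\alpha<2$. We split the convolution according to whether the exponential variable exceeds $|t|/2$. For $|t|\ge1$, \eqref{density} then gives
\[
\pi_r(t)\le\sup_{|t'|\ge|t|/2}\pi(t')+r^{-1}e^{-|t|/(2r)}\le c\pi(t)+cr^\alpha|t|^{-1-\alpha}\le cB^\alpha\pi(t).
\]
For $|t|<1$ we have $\pi_r(t)\le\sup\pi\le c\pi(t)$. This proves \eqref{mask}.

The $\chi^2$ divergence of the exponential law of mean $r(1+u)$ from that of mean $r$ is $u^2/(1-u^2)\le2\lambda^2$. By data processing, $\int(\pi_{r(1+u)}-\pi_r)^2/\pi_r\le2\lambda^2$. Using \eqref{mask}, \eqref{mulam} and \eqref{ident}, the divergence contributed by one entry is at most
\[
\int\frac{q^2(\pi_{r(1+u)}-\pi_r)^2}{(1-q)\pi+q\pi_r}\le cq^2B^a\lambda^2=c(\mu\lambda)^2\mu^\kappa\le cT\varepsilon^\rho\le\frac{cT}{mK}.
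\]
The chain rule gives $\mathrm{KL}(\mathbb P\|\mathbb Q)\le cbT/m$. By \eqref{fano} and \eqref{guess}, $\mathbb P(\mathcal E)\le c/m+2/(bT)$. So the right side of \eqref{root} is below $1/2$ for large $K$. \hfill$\square$

\subsection{Proof of Theorem 3}
Constants here depend only on $\alpha$, $p$ and $d$. Let $\bs v=(1,-1,0,\dots,0)^\top/\sqrt2$ and $x=\langle\bs v,\bs w\rangle$. Let $Y(r,\bs\xi)$ be the inner product of $\bs v$ with the output of MAC on input $r\bs v+\bs\xi$. Then $|Y|\le\sqrt2C$ and $Y(-r,-\bs\xi)=-Y(r,\bs\xi)$. The MAC map preserves the entrywise order and commutes with adding multiples of $\bs1$, so it is $1$-Lipschitz in the maximum norm. Hence $Y$ is $1$-Lipschitz in $r$.

For $0<\epsilon\le1/8$, $\omega\in[2\epsilon,1/\epsilon]$ and a phase $\varphi$, let
\[
f=-\frac\epsilon\omega\cos(\omega x+\varphi),\qquad f_1=f+\frac x2,\qquad f_2=f_3=f-\frac x4 .
\]
With any i.i.d.\ nonnegative fading satisfying \eqref{fading} for $M=3$, this instance is normalized for every $\nu$. Suppose that $\RK<\epsilon^2/4$ on all these instances.

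\textit{1) A necessary condition:}
The server receives $(\bar hf'(x_k)+W)\bs v+\bs\xi$, where $\bar h=(h_1+h_2+h_3)/3$ and $W=(2h_1-h_2-h_3)/12$. Draw $\varphi$ uniformly from $[0,2\pi]$, and put
\[
t=2\omega\eta,\qquad z_k=\E e^{2\mathrm i(\omega x_k+\varphi)},\qquad \bar z=\frac1K\sum_{k<K}z_k,\qquad \chi(t)=\E e^{-\mathrm itY(W,\bs\xi)} .
\]
Then $z_0=0$, and the Lipschitz bound gives $|z_{k+1}-\chi(t)z_k|\le t\epsilon$. Hence $|z_k|\le kt\epsilon$. Summing the recursion over $k<K$ then gives $|1-\chi(t)||\bar z|\le2t\epsilon$. The average of $\RK$ over $\varphi$ is $\epsilon^2(1-\operatorname{Re}\bar z)/2$, so $|\bar z|>1/2$. For every admissible fading law, we conclude that
\begin{equation}\label{nec}
2Kt\epsilon>1\quad\text{and}\quad|1-\chi(t)|<4t\epsilon\qquad\text{for all }t\in[4\eta\epsilon,\,2\eta/\epsilon].
\end{equation}

\textit{2) The threshold must be large:}
Let $B=c_1C$, $q=B^{-p}$ and $r=B/12$. Since $d\ge3$, the median of $r\bs v+\bs\xi$ has magnitude at most $\|\bs\xi\|_\infty$. So we can fix $c_1\ge2$ such that $Y(r,\bs\xi)=\sqrt2C$ with probability at least $0.9$, for every $C>\sqrt2$. Let $h_n$ be $1-Bq$ plus $B$ times a Bernoulli$(q)$ variable. This law is admissible, and $q\le1/4$.

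Take $t=4\eta\epsilon\le8\epsilon$. The function $\Phi(r')=\E\sin(tY(r',\bs\xi))$ is odd, and listing the eight fading outcomes gives
\[
\operatorname{Im}\chi(t)=q(1-q)(1-2q)\big(2\Phi(r)-\Phi(2r)\big).
\]
If $\sqrt2Ct\le1$, then $\Phi(r)\ge0.8\sin(\sqrt2Ct)$ and $\Phi(2r)\le\sin(\sqrt2Ct)$. This gives $|1-\chi(t)|\ge qCt/5$, so $qC<20\epsilon$ by \eqref{nec}. If $\sqrt2Ct>1$, then $C>1/(8\sqrt2\epsilon)$. Since $p\ge2$, in both cases
\begin{equation}\label{Clarge}
C\ge c\,\epsilon^{-1/(p-1)} .
\end{equation}

\textit{3) The learning rate must be small:}
Now take $h_n\equiv1$ and $t=\min\{8\epsilon,2\eta/\epsilon\}$, which lies in the range of \eqref{nec}. Let $R=\min\{C,1/(8\epsilon)\}$. Then $R\ge1$, and $R\ge c\epsilon^{-1/(p-1)}$ by \eqref{Clarge}. By \eqref{density}, with probability at least $cR^{-\alpha}$ we have $\xi_1\in[R/2,3R/4]$ and $|\xi_i|\le1/8$ for all $i\ge2$. On this event nothing is clipped, and $Y(0,\bs\xi)\in[R/4,R]$. Since $tR\le1$,
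\[
|1-\chi(t)|\ge\E[1-\cos(tY(0,\bs\xi))]\ge ct^2R^{2-\alpha}\ge ct^2\epsilon^{-\kappa}.
\]
By \eqref{nec}, $t\le c\epsilon^{1+\kappa}$. Because $\kappa>0$, this rules out $t=8\epsilon$ when $\epsilon$ is at most a constant $\epsilon_0\le1/8$. Hence $\eta\le c\epsilon^{2+\kappa}$. The first inequality of \eqref{nec}, at $t=4\eta\epsilon$, now gives $K\ge c\epsilon^{-(4+\kappa)}$.

Put $\epsilon_1=\max\{C^{1-p},K^{-1/(4+\kappa)}\}\le1$. We have shown that, for $\epsilon\le\epsilon_0$, our supposition implies $\epsilon\ge c_2\epsilon_1$ for a constant $c_2>0$. It therefore fails for $\epsilon=\min\{\epsilon_0,c_2/2\}\,\epsilon_1$, and some instance has $\RK\ge\epsilon^2/4$. \hfill$\square$

\end{document}
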